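# Driftcurve: Learning Rate Schedules Are Minimax Optimal for Every Hessian Spectrum When the Minimizer Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed quadratic objective, theory gives little reason to train with cosine or linear decay. The best schedule depends on the Hessian spectrum, while iterate averaging is optimal without that information. We prove that this picture reverses when the minimizer drifts during training. For every Hessian and a broad family of drift classes, we determine the minimax risk among all algorithms up to a universal constant, and we attain it with the last iterate of plain SGD. For isotropic drift of Hölder exponent $\alpha$, cosine-power decay with the same exponent is minimax optimal for all Hessians simultaneously, and its shape is essentially forced. Ordinary cosine decay is the Lipschitz case. Under a random walk, linear decay is asymptotically within $\sqrt{\pi/2}$ of the Kalman filter on every Hessian, and no schedule can guarantee a smaller factor. Under Lipschitz drift, a constant learning rate loses a power of the condition number, whatever fixed momentum and weight averaging are added to it.

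## 1 Introduction

Large models are commonly trained by stochastic gradient methods whose learning rate falls to zero along a cosine (Loshchilov & Hutter, 2017) or a line. To understand why, Pan, Ye & Zhang (2022) studied SGD on quadratics. Their schedule, Eigencurve, has variance $O(\sigma^2(\sum_i\sqrt{s_i})^2/T)$, where $s_i$ counts the eigenvalues in the $i$-th dyadic range. For skewed spectra this is the minimax rate. Its shape also led them to two simpler schedules, cosine-power decay and Elastic Step Decay, which they supported by experiments.

This leaves three questions. Can a scalar schedule be statistically optimal on every spectrum? Why should one fixed curve work across problems with different spectra? And why decay the learning rate at all, if averaging is already optimal?

We answer them for quadratics whose minimizer moves, as it does when the data distribution changes along the run. Our contributions are as follows.

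1. We find the minimax risk for every Hessian under slow Hölder drift, including the standard bounded-speed model. A scalar schedule, **Driftcurve**, attains it with no logarithmic loss (Theorem 1).
2. For isotropic drift, cosine-power decay is minimax optimal without using the shape of the spectrum. Every schedule with this property has the same cumulative profile up to constants (Theorem 2).
3. For random-walk drift, the worst-case price of a scalar schedule is exactly $\sqrt{\pi/2}$, and linear decay attains it (Theorem 3).
4. Time-invariant momentum and arbitrary averaging cannot replace the schedule (Theorem 4).
5. The guarantee for cosine-power decay extends asymptotically to non-quadratic losses such as logistic regression (Theorem 5).

**Problem Setup.** Let $H\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_d$, the smallest being $\mu$ and the largest $L$, and put $\kappa=L/\mu$. Coordinates refer to an eigenbasis. The objective at time $t$ is $f_t(w)=\frac12\|w-\theta_t\|_H^2$, and SGD reads

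$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=H(w_t-\theta_t)-n_t,\qquad t=1,\dots,T.\tag{1.1}$$

The $n_t$ are martingale differences with $\mathbb E[n_tn_t^\top]\preceq\sigma^2H$, as in Pan et al. We set $\theta_0=0$ and $\theta_*=\theta_{T+1}$. The risk of an output $\hat w$ is $R=\mathbb E\|\hat w-\theta_*\|_H^2$, twice its final excess loss.

Fix $\alpha\in[\frac12,1]$ and put $\beta=1/(2\alpha+1)$. Let $D(0)=0$. For $n\ge1$, let $D(n)>0$ be nondecreasing with $D(n)/n$ nonincreasing. The drift class consists of all processes satisfying

$$\mathbb E\|\Pi(\theta_t-\theta_s)\|^2\le D(\operatorname{rank}\Pi)\,|t-s|^{2\alpha}\quad\text{for all }s,t\text{ and all orthogonal projections }\Pi.\tag{1.2}$$

There are two extreme cases.

- **Euclidean drift**, $D(n)=\nu^2$, bounds the total movement.
- **Isotropic drift**, $D(n)=n\nu^2$, bounds the movement in each direction. Here we write $\rho=\nu T^\alpha$ for the movement over the whole run.

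Worst-case risks are taken over drifts in the class, with i.i.d. $N(0,\sigma^2H)$ noise independent of the drift and with $w_1=0$. The minimax risk $R^*$ is the least worst-case risk of any algorithm that knows $H,\sigma,D,\alpha,T$ and sees one stochastic gradient per step.

Our upper bounds also allow drift that depends on past iterates, and any start $w_1$. The start enters through

$$B=\Big\|\prod_t(I-\eta_tH)w_1\Big\|_H^2,$$

which is at most $e^{-2\mu\sum_t\eta_t}\|w_1\|_H^2$ for steps in $[0,1/L]$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Related Work.** For fixed objectives, averaging is asymptotically optimal (Polyak & Juditsky, 1992), and Meterez et al. (2026) propose it as a replacement for horizon-dependent decay. Step decay is within a logarithm of optimal on least squares (Ge et al., 2019). Li et al. (2026) and Bordelon & Mori (2026) derive optimal schedules for power-law spectra, with decay exponents that depend on the spectrum. Worst-case analyses over convex classes yield linear decay (Zamani & Glineur, 2023; Defazio et al., 2023) and related optimal schedules (Grimmer & Shen, 2026). They do not give optimality for each Hessian.

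For random-walk drift, the steady-state errors of constant-step SGD and of the Kalman filter are classical (Widrow et al., 1976; Benveniste et al., 1990). The closest finite-time result is by Cutler et al. (2023), who treat general strongly convex objectives. Specialized to (1.1) with slow Euclidean drift and $\alpha=1$, their excess loss bound is of order $(\kappa\nu\sigma^2\operatorname{tr}H)^{2/3}\mu^{-1/3}$. Fahrbach et al. (2023) design schedules for cumulative regret under drift. Sahu et al. (2026) show that heavy-ball and Nesterov momentum can hurt tracking.

We borrow the dyadic grouping of eigenvalues from Pan et al. The window trade-off and the sign-testing lower bound are standard in nonparametric estimation (Tsybakov, 2009). The slit-plane argument for Theorem 4 follows the gain-margin method of Tannenbaum (1980). That time-varying feedback can escape such limits is known in control (Khargonekar et al., 1985).

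*Table 1: Risk divided by the optimal risk. The $\Omega$ entries hold for some Hessian, and the others for every Hessian.*

| Method | Drift | Ratio |
|---|---|---|
| Best constant rate (classical) | random walk | $\sqrt{d\operatorname{tr}H}/\operatorname{tr}H^{1/2}$ |
| Linear decay (Theorem 3) | random walk | $\sqrt{\pi/2}$ |
| Constant rate, any averaging (Theorem 4) | isotropic, $\alpha=1$ | $\Omega(\kappa^{4/27})$ |
| Any fixed momentum, any averaging (Theorem 4) | isotropic, $\alpha=1$ | $\Omega(\kappa^{2/27})$ |
| Cosine decay (Theorem 2) | isotropic, $\alpha=1$ | $O(1)$ |
| Driftcurve (Theorem 1) | any class (1.2) | $O(1)$ |

**Paper organization:** Section 2 gives the motivation. Section 3 defines Driftcurve and states the minimax rate. Section 4 treats the schedules used in practice, and Sections 5 and 6 discuss and conclude. Proofs are in the appendices.

## 2 Motivation

We count time backwards by the lag $k=T+1-t$. Put

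$$h_k=\eta_{T+1-k},\qquad u_k=\sum_{i\le k}h_i,\qquad \delta_k=\theta_{T+1-k}-\theta_*,$$

$$P_k(\lambda)=\prod_{i\le k}(1-h_i\lambda),\qquad a_k(\lambda)=\lambda h_kP_{k-1}(\lambda).$$

For $k>T$, set $h_k=h_T$ and $\delta_k=\delta_{T+1}$.

**Proposition 1.** *If $0\le\eta_t\le1/L$ and $\eta_1>0$, then $(a_k(\lambda_j))_{k\ge1}$ is a probability distribution for each $j$, and the last iterate satisfies*

$$R\le3B+3\sum_{j=1}^d\sum_{k\ge1}\Big(\sigma^2a_k(\lambda_j)^2+\lambda_j\,a_k(\lambda_j)\,\mathbb E\delta_{k,j}^2\Big).$$

Thus each direction averages the recent data over its own window. Under isotropic drift, a window of length $\tau$ costs about $\sigma^2/\tau+\lambda\nu^2\tau^{2\alpha}$. The two terms balance at

$$\tau(\lambda)=\Big(\frac{\sigma^2}{\nu^2\lambda}\Big)^\beta.\tag{2.1}$$

**Main Intuition.** Direction $\lambda$ forgets lag $k$ once $\lambda u_k$ is large, so a schedule gives sharper directions shorter windows. For a fixed objective this is a handicap, because every direction wants all $T$ samples. Under drift it is what (2.1) asks for.

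A constant learning rate gives windows proportional to $1/\lambda$, which is the wrong power. Requiring instead $\lambda u_{\tau(\lambda)}=1$ for every $\lambda$ gives $u_k=\nu^2k^{2\alpha+1}/\sigma^2$. The Hessian has cancelled, and the learning rate should vanish like $k^{2\alpha}$. For $\alpha=1$, this is how cosine decay vanishes.

## 3 Drift Dependent Step Scheduling

For a general class (1.2), the ideal windows also depend on multiplicities. For $0\le i\le\lfloor\log_2\kappa\rfloor$, let $\ell_i=2^i\mu$, and let $s_i$ count the eigenvalues in the bin $[\ell_i,2\ell_i)$. Put $\varphi_i=s_i/D(s_i)$, with $\varphi_i=1/D(1)$ for an empty bin. Define

$$\tau_i=\Big(\frac{\sigma^2\varphi_i}{\ell_i}\Big)^\beta,\qquad \Delta_i=\Big\lceil\max_m\tau_m\,\psi(i-m)\Big\rceil,\qquad \psi(n)=\min\{2^{-\beta n},2^{-3n/2}\}.\tag{3.1}$$

Driftcurve runs the phases $i=0,1,\dots$ in order:

$$\text{phase }i\text{ takes }\Delta_i\text{ steps with }\eta_t=\frac1{\ell_i\Delta_i}.\tag{3.2}$$

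The $T-\sum_i\Delta_i$ spare steps come first and use the rate of phase $0$. The schedule need not be monotone.

### 3.1 Theoretical Analysis

**Lemma 1.** *Let $\Delta_i$ be any positive integers with $\sum_i\Delta_i\le T$, $\ell_i\Delta_i\ge L$, and*

$$\tfrac12\,2^{(m'-m)/3}\le\Delta_m/\Delta_{m'}\le2\cdot2^{3(m'-m)/2}\qquad(m\le m').\tag{3.3}$$

*Then the last iterate of (3.2) satisfies*

$$R\lesssim B+\sum_i\Big(\frac{s_i\sigma^2}{\Delta_i}+\ell_iD(s_i)\Delta_i^{2\alpha}\Big).$$

The ideal windows $\tau_i$ may violate (3.3). The correction in (3.1) restores it, and costs only a constant factor for every spectrum.

**Theorem 1.** *Suppose $LD(1)\kappa^{2\alpha}\le\sigma^2$ and $T\ge\sum_i\Delta_i$. Then*

$$R^*\asymp\Phi:=\sum_i(s_i\sigma^2)^{1-\beta}\big(\ell_iD(s_i)\big)^\beta,$$

*and the last iterate of Driftcurve satisfies $R\lesssim B+\Phi$.*

The first hypothesis says that the drift over $\kappa$ steps is below the noise of one gradient. Both hypotheses hold for large $T$ when the total movement $T^{2\alpha}D$ is held fixed.

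**Remark 1.** For Euclidean drift with $\alpha=1$, the rate is $(\nu\sigma^2)^{2/3}\sum_is_i^{2/3}\ell_i^{1/3}$. By Hölder's inequality this is at most $(\nu\sigma^2\operatorname{tr}H)^{2/3}(2/\mu)^{1/3}$. On quadratics it therefore improves the bound of Cutler et al. by a factor of order at least $\kappa^{2/3}$.

## 4 Practical Schedules with Simple Forms

In this section the drift is isotropic. Write $x_t=(T+1-t)/T$ and $\eta_0=\rho^2/\sigma^2$.

### 4.1 Cosine-power decay

Call a schedule *$\alpha$-shaped* if

$$\eta_0x_t^{2\alpha}\le\eta_t\le\eta_0\min\{3x_t^{2\alpha},1\}.$$

Cosine-power decay,

$$\eta_t=\eta_0\Big[\tfrac12\big(1+\cos\tfrac{\pi(t-1)}T\big)\Big]^\alpha=\eta_0\sin^{2\alpha}\tfrac{\pi x_t}2,$$

is $\alpha$-shaped because $x\le\sin(\pi x/2)\le\pi x/2$. So is Elastic Step Decay with ratio $2^{-1/(2\alpha)}$, which halves the rate whenever the remaining time has shrunk by that ratio. Define

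$$r(\lambda)=\lambda\nu^2\min\{\tau(\lambda),T\}^{2\alpha}=\min\big\{(\lambda\rho^2)^\beta(\sigma^2/T)^{1-\beta},\ \lambda\rho^2\big\}.$$

**Theorem 2.**

*(a) For every $T$, every dimension and every $H$ with $\eta_0L\le1$, we have $R^*\asymp\sum_jr(\lambda_j)$. The last iterate of every $\alpha$-shaped schedule satisfies $R\lesssim B+R^*$.*

*(b) Conversely, let $M\ge1$. Suppose a schedule with values in $[0,\eta_0]$ has worst-case risk at most $Mr(\lambda)$ on every one-dimensional problem with $\lambda\le1/\eta_0$. Then*

$$\frac1{128M^3}\le\frac{u_k}{\eta_0\,k\,(k/T)^{2\alpha}}\le64M^3\qquad\text{for }4MT^{1-\beta}\le k\le T.$$

In particular, once $T\mu\eta_0\ge1$, cosine decay attains the minimax rate $(\rho\sigma^2/T)^{2/3}\operatorname{tr}H^{1/3}$. Its peak rate $\eta_0$ does not depend on $H$ and only has to be stable.

### 4.2 Linear decay

Let the increments of $\theta_t$ be i.i.d. $N(0,\nu^2I)$ with $\nu=\rho/\sqrt T$. Take independent i.i.d. $N(0,\sigma^2H)$ noise and $w_1=0$. The Kalman filter is then the best possible algorithm. Denote its risk by $R_{\rm K}$.

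**Theorem 3.** *Fix $\rho$, $\sigma$ and $H$ with $2\eta_0L\le1$, and let $T\to\infty$.*

*(a) $R_{\rm K}\sim\sigma\nu\operatorname{tr}H^{1/2}$, and linear decay $\eta_t=2\eta_0x_t$ has $R/R_{\rm K}\to\sqrt{\pi/2}$.*

*(b) For every $\epsilon>0$ there is such an $H$ on which every sequence of deterministic real schedules has $\liminf R/R_{\rm K}\ge\sqrt{\pi/2}-\epsilon$. The schedules may depend on $H$.*

For $\lambda_j=j^{-2}$, the best constant learning rate loses a factor of order $\sqrt d/\log d$ to the Kalman filter. Linear decay loses about $25\%$.

### 4.3 Constant learning rates with momentum and averaging

A *time-invariant method* queries $w_t=-\sum_{s<t}c_{t-s}g_s$ and outputs $\hat w=-\sum_{s\le T}b_{T+1-s}g_s$. The real scalars $b_k,c_k$ may depend on $H$, $T$ and all other parameters.

We call the method *stable* if $c(z)=\sum_{k\ge1}c_kz^k$ converges for $|z|<1$, and $1+\lambda c(z)\ne0$ there for all $\lambda\in[\mu,L]$. The last condition says that the queries do not grow exponentially at any of these curvatures. The definition covers constant-step SGD, heavy ball, Nesterov's method and multi-buffer momentum, each followed by any weighted average of iterates.

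**Theorem 4.** *Fix $\rho,\sigma,L,\kappa$ with $\eta_0L\le1$. There is a Hessian with extreme eigenvalues $L/\kappa$ and $L$ on which, for all large $T$, every stable time-invariant method has worst-case risk*

$$\gtrsim\kappa^\gamma R^*,\qquad\gamma=\frac{2\alpha(2\alpha-1)}{(2\alpha+1)^3}.$$

*For stable constant-step SGD with arbitrary averaging, the same statement holds with $\gamma=4\alpha^2/(2\alpha+1)^3$.*

### 4.4 Non-quadratic objectives

Fix a compact convex set $W$, an interior point $\theta_*$, a matrix $H\succ0$ and a constant $K$. For each $T$, let $f_1,\dots,f_{T+1}$ be $C^2$ functions with $\nabla f_t(\theta_t)=0$. Here $\theta_t\in W$ and $|\theta_{t,j}-\theta_{*,j}|\le\rho x_t^\alpha$ for all $j$.

Let $g_t=\nabla f_t(w_t)-n_t$, where $n_t$ has conditional mean zero. Assume, for all $w\in W$,

$$\nabla^2f_t(w)\succeq I/K,\qquad\|\nabla^2f_t(w)-H\|\le K(\|w-\theta_*\|+x_t^\alpha),$$

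$$\|g_t\|\le K,\qquad\mathbb E[n_tn_t^\top\mid\text{past}]\preceq\sigma^2H+K(\|w_t-\theta_*\|+x_t^\alpha)I.$$

An example is well-specified logistic regression with bounded nondegenerate features. There $\sigma=1$ and $H$ is the Fisher information.

**Theorem 5.** *From any start in $W$, SGD projected onto $W$ with an $\alpha$-shaped schedule satisfies*

$$\limsup_{T\to\infty}\,T^{1-\beta}\,\mathbb E[f_{T+1}(w_{T+1})-f_{T+1}(\theta_*)]\lesssim\sigma^{2-2\beta}\rho^{2\beta}\operatorname{tr}H^\beta.$$

This is the minimax rate of the corresponding quadratic, with a constant independent of $K$, $d$ and $\kappa$.

## 5 Discussion

**Decay and Preconditioning.** The windows (2.1) are those of constant-step SGD preconditioned by $H^{-(1-\beta)}$. At the final step, linear decay thus plays the role of $H^{-1/2}$, and cosine decay that of $H^{-2/3}$. The two Elastic Step Decay ratios that Pan et al. search for image classification, $1/2$ and $1/\sqrt2$, correspond to these two cases.

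**Sensitivity to the Spectrum.** Eigencurve needs an expensive estimate of the eigenvalue distribution. Under isotropic drift, Theorem 2 shows that even full knowledge of $H$ is worth at most a constant factor. The shape of the schedule is set by the smoothness of the drift, and its height by the drift-to-noise ratio.

**Limitations.** We do not claim that cosine decay is optimal for a fixed quadratic, where it can be suboptimal (Li et al., 2026). Whether a given neural network behaves like a drifting quadratic is an empirical question that we have not tested. Our guarantees concern one known final time, and we have not shown that the exponents in Theorem 4 are sharp.

## 6 Conclusion

When the minimizer moves, a scalar learning rate schedule matches every algorithm up to a universal constant, for every Hessian spectrum. Under isotropic drift, cosine and linear decay already achieve this for Lipschitz and random-walk motion respectively. Constant learning rates with averaging provably do not.

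## A Preliminaries

**Proof of Proposition 1.** Unrolling

$$w_{t+1}-\theta_*=(I-\eta_tH)(w_t-\theta_*)+\eta_tH(\theta_t-\theta_*)+\eta_tn_t$$

and using $\delta_{T+1}=-\theta_*$ gives

$$w_{T+1}-\theta_*=P_T(H)w_1+\Big[P_T(H)\delta_{T+1}+\sum_{k\le T}a_k(H)\delta_k\Big]+\sum_{k\le T}h_kP_{k-1}(H)n_{T+1-k}.\tag{A.1}$$

We have $a_k=P_{k-1}-P_k\ge0$ and $P_k\to0$. So the $a_k$ sum to one, and the bracket equals $\sum_{k\ge1}a_k(H)\delta_k$. Apply Jensen's inequality to each of its coordinates.

The noise terms are orthogonal in $L^2$, so their sum has expected squared $H$-norm at most $\sigma^2\sum_{j,k}a_k(\lambda_j)^2$. Combining the three parts of (A.1) costs a factor $3$. ∎

**Lemma 2.** *Let $\theta_{t,j}=\xi_jv_{t,j}$, with independent uniform signs $\xi_j$ and deterministic $v_{t,j}$ satisfying $\lambda_j\sum_{t=1}^Tv_{t,j}^2\le\sigma^2$. Under independent $N(0,\sigma^2H)$ noise, every algorithm has $R\ge0.15\sum_j\lambda_jv_{T+1,j}^2$.*

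*Proof.* Whatever the query, observing $g_t$ is equivalent to observing

$$y_t=w_t-H^{-1}g_t=\theta_t+H^{-1}n_t.$$

The coordinates of these observations are independent, with noise variance $\sigma^2/\lambda_j$. A sufficient statistic for $\xi_j$ has law $N(\xi_jS_j,1)$, where $S_j^2=\lambda_j\sum_tv_{t,j}^2/\sigma^2\le1$.

Every guess of $\xi_j$ therefore fails with probability at least $\Pr(N(0,1)>1)>0.15$. Apply this to the guess that picks the nearer of $\pm v_{T+1,j}$ to $\hat w_j$. When it fails, $|\hat w_j-\theta_{*,j}|\ge|v_{T+1,j}|$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Cut the lags that precede phase $0$, including all $k>T$, into phases $m=-1,-2,\dots$ with $\ell_m=2^m\mu$ and $\Delta_m=2^{-m}\Delta_0$. Both (3.2) and (3.3) remain true for these phases.

Let the eigenvalue $\lambda$ lie in bin $i$, let lag $k$ lie in phase $m$, and put $n=i-m$. Then $\lambda h_k\le2^{n+1}/\Delta_m$. If $n\ge1$, phase $m+1$ runs after this step, so $P_{k-1}(\lambda)\le e^{-\lambda/\ell_{m+1}}\le\exp(-2^{n-1})$. Hence

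$$a_k(\lambda)\le\frac{\pi_n}{\Delta_m},\qquad\pi_n=\begin{cases}2^{n+1},&n\le0,\\2^{n+1}\exp(-2^{n-1}),&n\ge1.\end{cases}$$

By (3.3),

$$\sum_ka_k(\lambda)^2\le\sum_m\frac{\pi_{i-m}^2}{\Delta_m}\le\frac2{\Delta_i}\Big(\sum_{n\ge1}\pi_n^2+\sum_{n\le0}\pi_n^22^{-3n/2}\Big)\lesssim\frac1{\Delta_i}.$$

Every lag in phase $m$ is at most $\sum_{m'\ge m}\Delta_{m'}\lesssim\Delta_m$. Apply (1.2) to the projection onto bin $i$. The drift term of that bin in Proposition 1 is then

$$\lesssim\ell_iD(s_i)\sum_m\pi_{i-m}\Delta_m^{2\alpha}\lesssim\ell_iD(s_i)\Delta_i^{2\alpha}\Big(\sum_{n\le0}\pi_n+\sum_{n\ge1}8^n\pi_n\Big).$$

Both series converge. Summing over bins proves the lemma. ∎

### B.2 Proof of Theorem 1

Put $r_i=s_i\sigma^2/\tau_i=\ell_iD(s_i)\tau_i^{2\alpha}$, so that $\Phi=\sum_ir_i$. Note that $s_m\le s_i$ implies $\varphi_m\le\varphi_i$. Since $\varphi_i\ge1/D(1)$, the first hypothesis gives

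$$\tau_i\ge(\kappa^{2\alpha}L/\ell_i)^\beta\ge L/\ell_i\ge1.$$

**Upper bound.** Let $\bar\tau_i=\max_m\tau_m\psi(i-m)\ge\tau_i$. The ratio $\psi(n)/\psi(n+1)$ lies in $[2^{1/3},2^{3/2}]$, and hence so does $\bar\tau_i/\bar\tau_{i+1}$. As $\bar\tau_i\le\Delta_i\le2\bar\tau_i$, Lemma 1 applies. Its noise terms sum to at most $\Phi$.

For the drift term of a nonempty bin $i$, let $m$ attain the maximum and put $n=i-m$.

- If $s_m\le s_i$, then $\bar\tau_i\le2^{-\beta n}\tau_m=(\sigma^2\varphi_m/\ell_i)^\beta\le\tau_i$. So $\ell_iD(s_i)\bar\tau_i^{2\alpha}\le r_i$.
- If $s_m>s_i$, then $D(s_i)\le D(s_m)$. So $\ell_iD(s_i)\bar\tau_i^{2\alpha}\le2^n\psi(n)^{2\alpha}r_m$.

The factor $2^n\psi(n)^{2\alpha}$ equals $2^{\beta n}$ for $n\le0$ and $2^{(1-3\alpha)n}$ for $n\ge0$. In both cases it is at most $2^{-|n|/3}$. The drift terms therefore sum to

$$\lesssim\sum_i\sum_m2^{-|i-m|/3}r_m\lesssim\Phi.$$

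**Lower bound.** The bins share one drift budget, so we move different bins at different times.

For $p\ge0$, group together the nonempty bins with $2^p\le\tau_i<2^{p+1}$. In each nonempty group select a bin $m=m(p)$ with the largest $s_m$. For any $i$ in that group,

$$\ell_i=\sigma^2\varphi_i\tau_i^{-(2\alpha+1)}\le8\ell_m,\qquad r_i=\ell_iD(s_i)\tau_i^{2\alpha}\le4\cdot2^{i-m}r_m.$$

The group thus contributes at most $64r_m$, and $\sum_pr_{m(p)}\ge\Phi/64$.

Let $[k]_p$ be the point of $[2^{p-1},2^p]$ nearest to $k$, and put $V_p(k)=2^{p\alpha}-[k]_p^\alpha$. This function is nonincreasing and vanishes for $k\ge2^p$. Also $2^{p\alpha}/4\le V_p(0)\le2^{p\alpha}/2$. For coordinates $j$ in bin $m(p)$, set

$$\theta_{T+1-k,j}=\xi_jV_p(k)/\sqrt{\varphi_{m(p)}},$$

and set all other coordinates to zero. Then $\theta_0=0$, because $2^p\le T$.

We check (1.2). The intervals $[2^{p-1},2^p]$ have disjoint interiors, so

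$$\sum_p|V_p(k)-V_p(k')|\le|k^\alpha-k'^\alpha|\le|k-k'|^\alpha.$$

Let $\Pi$ have rank $n$, and let $\Pi_m$ project onto bin $m$. Then

$$\operatorname{tr}(\Pi\Pi_m)/\varphi_m\le\min\{n,s_m\}D(s_m)/s_m\le D(n).$$

By independence of the signs, the left side of (1.2) is at most $D(n)\sum_p|V_p(k)-V_p(k')|^2\le D(n)|k-k'|^{2\alpha}$.

Finally, for $j$ in bin $m=m(p)$,

$$\frac{\lambda_j}{\varphi_m}\sum_{k\ge1}V_p(k)^2\le\frac{2\ell_m\tau_m^{2\alpha+1}}{4\varphi_m}=\frac{\sigma^2}2.$$

Lemma 2 gives $R^*\gtrsim\sum_p\ell_{m(p)}D(s_{m(p)})2^{2p\alpha}\gtrsim\sum_pr_{m(p)}\gtrsim\Phi$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

**(a)** Fix an eigenvalue $\lambda$ and write $\tau=\tau(\lambda)$. Since $\lambda\eta_0\le1$, we have $\tau\ge T^{1-\beta}\ge1$. We use the identity

$$\lambda\eta_0(k/T)^{2\alpha}=\tau^{-1}(k/\tau)^{2\alpha}.$$

Suppose $\tau\le T$. Then $\lambda h_k\ge1/\tau$ for all $k\ge\tau$, so $P_{k-1}(\lambda)\le e^{-(k-1-\tau)/\tau}\le e^2e^{-k/\tau}$. Therefore

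$$a_k(\lambda)\le3e^2\,\tau^{-1}(k/\tau)^{2\alpha}e^{-k/\tau}.\tag{C.1}$$

It follows that $\sum_ka_k^2\lesssim1/\tau$ and $\sum_ka_kk^{2\alpha}\lesssim\tau^{2\alpha}$. This direction contributes $\lesssim\sigma^2/\tau+\lambda\nu^2\tau^{2\alpha}=2r(\lambda)$ to Proposition 1.

Suppose $\tau>T$, so that $T\lambda\eta_0<1$. The drift term is at most $\lambda\nu^2(T+1)^{2\alpha}\le4r(\lambda)$. The noise term is at most $\sigma^2\max_ka_k\le\sigma^2\lambda\eta_0=r(\lambda)$. Together the two cases give $R\lesssim B+\sum_jr(\lambda_j)$.

For the lower bound, put $N_j=\min\{\tau(\lambda_j),T\}$ and

$$\theta_{T+1-k,j}=\xi_j\nu(N_j^\alpha-k^\alpha)_+.$$

This drift is in the isotropic class, and $\lambda_j\nu^2N_j^{2\alpha+1}\le\sigma^2$. Lemma 2 gives $R^*\ge0.15\sum_jr(\lambda_j)$.

**(b)** Fix $k$ and use the drift $\theta_{T+1-i}=\nu(k^\alpha-i^\alpha)_+$, for which $\delta_i=-\nu\min\{i,k\}^\alpha$. The weights in (A.1) are nonnegative, and those beyond lag $k$ sum to $P_k(\lambda)$. So the mean error has magnitude at least $\nu k^\alpha P_k(\lambda)$. By Cauchy–Schwarz, the noise contributes at least $\sigma^2(1-P_k(\lambda))^2/k$.

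Since $r(\lambda)\le\sigma^2/\tau(\lambda)$, the hypothesis gives

$$y^{2\alpha}P_k(\lambda)^2+\frac{(1-P_k(\lambda))^2}y\le M,\qquad y=\frac k{\tau(\lambda)}.\tag{C.2}$$

At $\lambda=1/\eta_0$ we have $y=k/T^{1-\beta}\ge4M$, so $P_k(\lambda)\le\frac12$. By continuity, $P_k(\lambda)=\frac12$ for some $\lambda\in(0,1/\eta_0]$.

For this $\lambda$, the bounds $1-\lambda u_k\le P_k(\lambda)\le e^{-\lambda u_k}$ give $\lambda u_k\in[\frac12,1]$. Also (C.2) gives $y\in[1/(4M),4M]$. The ratio in the statement equals $\lambda u_k/y^{2\alpha+1}$, and the claim follows. ∎

### C.2 Proof of Theorem 3

The error $e_t=w_t-\theta_t$ obeys $e_1=-\theta_1$ and

$$e_{t+1}=(I-\eta_tH)e_t+\eta_tn_t-(\theta_{t+1}-\theta_t).$$

So every real schedule has

$$R=\sigma^2\sum_{k=1}^Th_k^2\operatorname{tr}\big(H^2P_{k-1}(H)^2\big)+\nu^2\sum_{k=0}^T\operatorname{tr}\big(HP_k(H)^2\big).\tag{C.3}$$

**(a)** Fix an eigenvalue $\lambda$ and put $\omega=\nu\sqrt\lambda/\sigma$. Then $\omega\to0$ and $T\omega\to\infty$.

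Let $\sigma^2p_t/\lambda$ be the variance of this coordinate of $\theta_t$ given $y_1,\dots,y_{t-1}$. Gaussian conditioning gives

$$p_1=\omega^2,\qquad p_{t+1}=\frac{p_t}{1+p_t}+\omega^2.$$

The sequence increases toward the positive root of $p^2=\omega^2(1+p)$, which is $\omega(1+o(1))$. Its increments are at least $\omega^2-p_t^2$, so it reaches $(1-\epsilon)\omega$ within $\lceil1/(\epsilon\omega)\rceil$ steps. Hence $p_{T+1}\sim\omega$, which gives the formula for $R_{\rm K}$.

For linear decay, $\lambda h_k=2\omega^2k\le1$. Thus $0\le P_k\le e^{-\omega^2k^2}$, and $P_{\lfloor y/\omega\rfloor}\to e^{-y^2}$ for each $y\ge0$. By dominated convergence, the contribution of $\lambda$ to (C.3) is asymptotic to

$$\sigma^2\omega\int_0^\infty(4y^2+1)e^{-2y^2}dy=\sqrt{\pi/2}\;\sigma^2\omega.$$

**(b)** Define the decreasing function

$$F(u)=\big[\operatorname{tr}(H^2e^{-2uH})\operatorname{tr}(He^{-2uH})\big]^{1/2}.$$

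We claim that every sequence of schedules satisfies

$$\liminf\frac R{\sigma\nu}\ge2\int_0^\infty F(u)\,du.\tag{C.4}$$

It suffices to treat subsequences with $R=O(\nu)$. Fix $\zeta\in(0,1)$, and let $N\le T$ be the first index with $P_N(\mu)\le\zeta$. It exists for large $T$, since otherwise (C.3) gives $R\ge\mu\zeta^2\rho^2$.

The first sum in (C.3) now gives $\sum_{k\le N}h_k^2=O(\nu)$. Hence $P_k(\lambda_j)=(1+o(1))e^{-\lambda_ju_k}$ uniformly in $k\le N$. Pairing terms in (C.3) by the AM–GM inequality,

$$R\ge(2-o(1))\sigma\nu\sum_{k\le N}|h_k|F(u_{k-1})\ge(2-o(1))\sigma\nu\int_0^{u_N}F.$$

The last step uses $|h_k|F(u_{k-1})\ge\int_{u_{k-1}}^{u_k}F$, which holds for either sign of $h_k$. Since $u_N\ge\mu^{-1}\ln(1/\zeta)-o(1)$, letting $\zeta\to0$ proves (C.4).

The ratio $2\int F/\operatorname{tr}H^{1/2}$ is unchanged by rescaling $H$, so we may compute with $\lambda_j=j^{-2}$, $j\le d$. For $n\in\{1,2\}$, the quantity $u^{n-1/2}\operatorname{tr}(H^ne^{-2uH})$ is a Riemann sum of the integrable unimodal function $x^{-2n}e^{-2/x^2}$. Its mesh is $u^{-1/2}$ and its range is $(0,d/\sqrt u]$.

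As $d\to\infty$, these sums converge uniformly over $u\in[\ln d,\,d^2/\ln d]$. The limits are $\frac12\sqrt{\pi/2}$ for $n=1$ and $\frac18\sqrt{\pi/2}$ for $n=2$. On that interval $F(u)\sim\sqrt{\pi/2}/(4u)$, so

$$2\int_0^\infty F\ge\big(\sqrt{\pi/2}-o(1)\big)\ln d.$$

As $\operatorname{tr}H^{1/2}\sim\ln d$, taking $d$ large completes the proof. ∎

### C.3 Proof of Theorem 4

Let $\chi=2$ in the general case and $\chi=1$ for constant-step SGD, so that $\gamma=2\alpha\beta^2(1-\chi\beta)$. Put $\mu=L/\kappa$ and $\bar\lambda=4\kappa^{\chi\beta}\mu$. If $\bar\lambda\ge L$, then $\kappa^\gamma\le2$ and there is nothing to prove.

Otherwise, let $H$ have the eigenvalues $\lambda\in\{\mu,\bar\lambda,L\}$ with multiplicities $d_\lambda=\lceil(L/\lambda)^\beta\rceil$. For large $T$ we have $r(\lambda)=\sigma^2/\tau(\lambda)$, which is proportional to $\lambda^\beta$. So $\sum_jr(\lambda_j)\le5r(L)\le5d_\lambda r(\lambda)$.

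Put $A=(L/\bar\lambda)^{\beta^2}$, and note that $A^{2\alpha}\gtrsim\kappa^\gamma$. Suppose that, along a sequence $T\to\infty$, some stable methods have worst-case risk at most $\frac1{125}A^{2\alpha}\sum_jr(\lambda_j)$. By Theorem 2(a), it suffices to derive a contradiction. For any drift in the class with identically distributed coordinates,

$$\text{each direction with eigenvalue }\lambda\text{ has risk at most }A^{2\alpha}r(\lambda)/25.\tag{C.5}$$

**Step 1: transfer functions.** In direction $\lambda$ we have $g_t=\lambda(w_t-y_t)$, with $y_t$ as in Lemma 2. Hence $\hat w=\sum_{k=1}^TG_{\lambda,k}\,y_{T+1-k}$, where

$$G_\lambda(z)=\sum_kG_{\lambda,k}z^k=\frac{\lambda b(z)}{1+\lambda c(z)},\qquad b(z)=\sum_{k\ge1}b_kz^k.$$

The coefficients $b_k$ with $k>T$ do not affect the output. Choose them so that $G_\mu$ is a polynomial of degree at most $T$. With $q=(1+Lc)/(1+\mu c)$ and $p=(\lambda-\mu)/(L-\mu)$, we get

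$$G_\lambda=\frac\lambda\mu\cdot\frac{G_\mu}{1-p+pq}.\tag{C.6}$$

By stability, $1-p+pq$ has no zero in the unit disc for any $p\in[0,1]$. So $q$ avoids $(-\infty,0]$, and so does each $1-p+pq$. These functions equal $1$ at the origin, are positive on $(-1,1)$, and have square roots with positive real part. Harnack's inequality for those real parts gives

$$|1-p+pq(z)|\ge\Big(\frac{1-|z|}{1+|z|}\Big)^2,\qquad\frac{q(z_1)}{q(z_2)}\le\Big(\frac{(1+z_1)(1-z_2)}{(1-z_1)(1+z_2)}\Big)^2\quad(0<z_2<z_1<1).$$

For $z_i=1-1/m_i$ with $m_1>m_2\ge2$, it follows that

$$q(z_1)/q(z_2)\le4(m_1/m_2)^\chi\tag{C.7}$$

with $\chi=2$. For constant-step SGD, $c(z)=\eta z/(1-z)$ with $\eta\ge0$, and

$$q(1-1/m)=\frac{1+L\eta(m-1)}{1+\mu\eta(m-1)}.$$

The ratio is then at most $(m_1-1)/(m_2-1)$, so (C.7) holds with $\chi=1$.

**Step 2: what small risk requires.** Let $z=1-1/m$, where $m$ is a fixed multiple of $T^{1-\beta}$. Applying (C.5) with zero drift gives

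$$\sum_{k\le T}G_{\lambda,k}^2\le\frac{A^{2\alpha}}{25\,\tau(\lambda)}.$$

In particular $|G_\mu|=O(\sqrt T)$ on the disc. By (C.6), the first Harnack bound, and Cauchy's estimate on the circle of radius $k/(k+1)$, we get $|G_{\lambda,k}|=O(\sqrt T\,k^2)$. The terms with $k>T$ thus contribute $o(1)$ to $G_\lambda(z)$. Cauchy–Schwarz now gives

$$|G_\lambda(z)|\le\tfrac15\big(A^{2\alpha}m/\tau(\lambda)\big)^{1/2}+o(1).\tag{C.8}$$

Next take $\theta_{t,j}=\xi_j\nu m^\alpha(z^{T+1-t}-z^{T+1})$. This drift is in the class, because

$$|z^k-z^{k'}|\le\min\{1,|k-k'|/m\}\le(|k-k'|/m)^\alpha.$$

Since $\sqrt T\,z^{T+1}\to0$, the mean error given $\xi_j$ is $\xi_j\nu m^\alpha(G_\lambda(z)-1+o(1))$. So (C.5) and $r(\lambda)=\lambda\nu^2\tau(\lambda)^{2\alpha}$ give

$$|1-G_\lambda(z)|\le\tfrac15\big(A\tau(\lambda)/m\big)^\alpha+o(1).\tag{C.9}$$

**Step 3: contradiction.** Take $m_1=A\tau(\mu)$ and $m_2=A\tau(L)$, so that $m_1/m_2=\kappa^\beta$. For large $T$, (C.9) puts $G_\mu(z_1)$, $G_L(z_1)$ and $G_L(z_2)$ in $[\frac34,\frac54]$. The choice of $A$ gives $A^{2\alpha}m_2=\tau(\bar\lambda)$, so (C.8) gives $|G_{\bar\lambda}(z_2)|\le\frac14$.

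By (C.6), $q(z_1)=\kappa G_\mu(z_1)/G_L(z_1)\ge3\kappa/5$. At $z_2$, all the $G_\lambda$ have the same sign. Using $p\le\bar\lambda/L$ for $\lambda=\bar\lambda$,

$$3\le\frac{G_L(z_2)}{G_{\bar\lambda}(z_2)}=\frac L{\bar\lambda}\cdot\frac{1-p+pq(z_2)}{q(z_2)}\le\frac L{\bar\lambda\,q(z_2)}+1.$$

Hence $q(z_2)\le L/(2\bar\lambda)$, and

$$\frac{q(z_1)}{q(z_2)}\ge\frac{6\bar\lambda}{5\mu}=4.8\,\kappa^{\chi\beta}.$$

This contradicts (C.7). ∎

### C.4 Proof of Theorem 5

In this proof, $O(\cdot)$ may depend on everything except $T$. Put

$$N=\lceil T^{1-\beta}\ln T\rceil,\qquad\varepsilon=(N/T)^{2\alpha},\qquad e_t=w_t-\theta_*.$$

Then $N\varepsilon\ge\ln^2T$ and $\varepsilon^{3/2}=o(T^{\beta-1})$. At lags up to $2N$, the quantities $\eta_t$, $x_t^{2\alpha}$ and $\|\theta_t-\theta_*\|^2$ are all $O(\varepsilon)$.

**Localization.** At these lags $\|\nabla f_t(\theta_*)\|=O(\sqrt\varepsilon)$. Strong convexity then gives

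$$\langle\nabla f_t(w_t),e_t\rangle\ge\|e_t\|^2/(2K)-O(\varepsilon).$$

Projection is nonexpansive, so $\|e_{t+1}\|^4\le\|e_t-\eta_tg_t\|^4$. Expanding this and using Young's inequality,

$$\begin{aligned}\mathbb E\|e_{t+1}\|^4&\le(1-2\eta_t/K)\,\mathbb E\|e_t\|^4+O(\eta_t\varepsilon)\,\mathbb E\|e_t\|^2+O(\eta_t^4)\\&\le(1-\eta_t/K)\,\mathbb E\|e_t\|^4+O(\eta_t\varepsilon^2).\end{aligned}$$

The rates at lags in $(N,2N]$ sum to at least $\eta_0\ln^2T$, and $W$ is bounded. Hence $\mathbb E\|e_t\|^4=O(\varepsilon^2)$ for all $t\ge T+1-N$.

**Linearization.** Write each of the last $N$ updates as

$$w_{t+1}=w_t-\eta_t\big(H(w_t-\theta_t)-n_t+\zeta_t\big).$$

The term $\zeta_t$ has two parts. The Taylor remainder is $O(\|e_t\|^2+\varepsilon)$ by the Hessian assumption. The projection correction has norm at most $K$, and vanishes unless $\|e_t\|$ exceeds a fixed positive constant, so it is $O(\|e_t\|^2)$. Thus $\mathbb E\|\zeta_t\|^2=O(\varepsilon^2)$. On these steps we also have $\mathbb E[n_tn_t^\top]\preceq(1+o(1))\sigma^2H$ and, for large $T$, $\eta_tL\le1$.

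Unroll the last $N$ steps as in (A.1).

- The starting error is multiplied by $e^{-\Omega(\ln^2T)}$.
- The $\zeta_t$ contribute $O(\varepsilon)$ in $L^2$, because $\sum_{k\le N}h_kP_{k-1}(\mu)\le1/\mu$.
- The bound (C.1) holds for $k\le N$, so drift and noise contribute $\lesssim\sum_jr(\lambda_j)$ to $\mathbb E\|e_{T+1}\|_H^2$.

Finally, the excess loss equals $\frac12\|e_{T+1}\|_H^2+O(\|e_{T+1}\|^3)$, and $\mathbb E\|e_{T+1}\|^3=O(\varepsilon^{3/2})=o(T^{\beta-1})$. Since $\sum_jr(\lambda_j)\le(\sigma^2/T)^{1-\beta}\rho^{2\beta}\operatorname{tr}H^\beta$, the theorem follows. ∎
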